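# Hedging with Fewer Scores: Optimal Accuracy-Specificity Trade-offs without the Full Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The DARTS algorithm of Deng, Krause, Berg and Fei-Fei maximizes the specificity of a hierarchical classifier subject to an accuracy guarantee. Its optimality theorem uses the posterior probabilities of all $K$ leaf classes and assumes that they have a density. We ask how many scores per image must really be learned, if they are learned by minimizing a convex loss. For every tree and every non-negative reward, we determine this number up to a universal constant factor. It lies between $\rho-1$ and $5\rho+6\lceil\sqrt\rho\rceil+1$, where $\rho$ is the largest number of linearly independent nodes that can tie for the best expected reward. For information gain on a complete binary tree, this is $\Theta(\log^2K)$ instead of $K-1$. One set of scores serves all accuracy guarantees. Given scores that minimize the expected loss, and exact accuracy evaluations, the dual search followed by a standard mixing step converges geometrically to the optimal reward on every distribution. We also replace the density assumption by a necessary and sufficient condition for the mixing step to be dispensable. The results concern the number of scores, not sample size or training time.

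## 1. Introduction

A recognition system with a million categories will rule out nearly all of them for any given image. Must it still learn a million probabilities in order to decide between "terrier", "dog" and "animal"?

Deng et al. [4] formulated this decision as maximizing a reward for specificity subject to a bound on the error rate. Their Dual Accuracy Reward Trade-off Search (DARTS) adds a bonus $\lambda$ to every reward, predicts the node with the best expected reward, and tunes $\lambda$ by bisection. Their main result [4, Theorem 4.1] is that DARTS converges to an optimal solution if the vector of leaf posteriors has a density away from the vertices of the simplex. The algorithm takes that whole vector as input.

It is not obvious that less will do. To find the most probable of $K$ classes by minimizing a convex loss, one needs $K-1$ scores [13]. A hierarchy, however, limits competition. If probability is spread over many breeds, then "dog" beats all of them, and their individual probabilities no longer matter. The difficulty is that the nodes that do matter change with the image and with $\lambda$.

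We aim *to solve the trade-off problem optimally, for all accuracy guarantees at once, from as few convexly trained scores as possible.* The answer is governed by the *tie rank* $\rho$ of the hierarchy and its rewards (Sec. 3). Our contributions are:

1. for every tree and reward, a convex loss with at most $5\rho+6\lceil\sqrt\rho\rceil+1$ scores whose minimizers reproduce every prediction of DARTS, together with a weaker bound for directed acyclic graphs (Theorem 1);
2. an optimality theorem for DARTS on these scores, with a rate, an allowance for imperfect training, and an exact replacement for the density condition (Theorem 2);
3. the conclusion that on every tree this number of scores is optimal up to a universal constant (Theorem 3). For information gain on the complete $b$-ary tree of height $h$ it is $\Theta(bh^2)$ (Proposition 4).

As in [4, Theorem 4.1], the analysis is at the level of the population distribution.

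## 2. Related Work

General methods for constrained classification [11, 2] already remove continuity assumptions by using randomized classifiers, and they come with finite sample bounds. Our mixing step is the same classical device, and we do not claim it as new. Hierarchical selective classification [8] controls accuracy by climbing the tree until a confidence threshold is met. Our work differs in two ways: (1) on our problem, the post-processing rules of these papers start from an estimate of all leaf posteriors; (2) they do not address how many scores an optimal solution needs.

That number is a version of the convex calibration dimension of Ramaswamy and Agarwal [13]. Their general upper bound is the affine dimension of the loss matrix, which is of order $K$ for information gain. Our lower bound is their feasible subspace bound specialized to this problem, and what is new is that it can be attained within a constant factor on every tree. The closest constructions are due to Ramaswamy, Tewari and Agarwal. They use $\lceil\log_2K\rceil$ scores for flat classification with a fixed rejection cost of at most $1/2$ [14], and they reduce the tree-distance loss to such problems [15]. There the optimal prediction is found by comparing posteriors with one threshold of at least $1/2$. DARTS compares nodes of small probability and different rewards with each other, for every $\lambda$. Nueve et al. [12] lower the dimension for flat classification by restricting the distribution or by combining several problem instances. We know of no earlier $o(K)$ bound for exact optimality with information gain.

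We borrow several tools: Lagrangian relaxation [6], the quantile loss [9], the observation from data streams that quantiles locate frequent items [3], and the greedy construction of polymatroid vertices [5]. Estimating one statistic after another has been fixed is known as conditional elicitation (see [7]). We make it jointly convex by the standard device of adding a large quadratic.

## 3. Formulation

Let $\mathcal Y$ be a set of $K$ leaf labels. We identify each node $v$ of the hierarchy with the nonempty set of labels below it. The node has a reward $r_v\ge0$, and we assume $r_{\max}=\max_vr_v>0$, since otherwise there is nothing to optimize. Information gain is $r_v=\log_2(K/|v|)$. The hierarchy is a *tree* if any two nodes are nested or disjoint.

If $v\subseteq u$ and $r_v\le r_u$ for another node $u$, then predicting $u$ is never worse than predicting $v$. We delete such nodes $v$ one at a time. The remaining nodes are distinct sets, one of them (the root) equals $\mathcal Y$, and

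$$v\subsetneq u\ \Longrightarrow\ r_v>r_u. \tag{1}$$

A classifier $f$ has accuracy $\Phi(f)=\Pr(Y\in f(X))$ and reward $R(f)=\mathbb E\,r_{f(X)}[Y\in f(X)]$, where $[\cdot]$ is the indicator. The problem of [4] is

$$\text{maximize }R(f)\quad\text{subject to}\quad\Phi(f)\ge1-\epsilon. \tag{OP1}$$

We write $R^*$ for the supremum over feasible randomized classifiers. A feasible deterministic classifier with reward $R^*$ is in particular optimal in the sense of [4].

Let $\Delta$ be the set of distributions on $\mathcal Y$. For $p\in\Delta$ put $q_v=q_v(p)=\sum_{y\in v}p_y$. For $\lambda\ge0$, a node is *$\lambda$-optimal* for $p$ if it maximizes $(r_v+\lambda)q_v$. The posterior of an image $x$ is $p(x)\in\Delta$.

A *convex loss with $d$ scores* consists of a convex set $W\subseteq\mathbb R^d$ and convex functions $\ell(\cdot,y):W\to[0,\infty)$, one for each label. Write

$$\ell(w,p)=\sum_yp_y\ell(w,y),\qquad \underline\ell(p)=\inf_{w\in W}\ell(w,p),\qquad e(w,p)=\ell(w,p)-\underline\ell(p).$$

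A measurable score function $w(\cdot)$ has *excess risk* $\mathcal E=\mathbb E\,e(w(X),p(X))$. Convexity is what makes $d$ meaningful, since without it one real number could encode any prediction.

**Definition.** The *tie rank* $\rho$ is the largest $s$ with the following property. For some $p\in\Delta$ with $\max_vr_vq_v>0$, there are $s$ nodes that are $0$-optimal for $p$ and whose indicator vectors, restricted to the support of $p$, are linearly independent.

Thus $1\le\rho\le K$, and $\rho$ depends only on the hierarchy and the rewards.

## 4. The DARTS Algorithm with Few Scores

DARTS works with the Lagrange function

$$L(f,\lambda)=R(f)+\lambda(\Phi(f)-1+\epsilon).$$

It is maximized by predicting a $\lambda$-optimal node for each image, and its maximum is at least $R^*$. We face three questions: how to maximize it from few scores, when the resulting search is optimal, and whether fewer scores could suffice.

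### 4.1. Maximizing the Lagrange Function

We do not need to estimate every posterior. It is enough to be right about the nodes that are optimal for some $\lambda$, and never to overestimate the others. Our main result provides such estimates.

**Theorem 1.** *For a tree, let $d=5\rho+6\lceil\sqrt\rho\rceil+1$. For an arbitrary hierarchy in which each label lies in at most $D$ nodes, let $d=4D(\rho+1)+1$. In either case there are a convex loss with $d$ scores on a compact box $W$, Borel functions $\hat q_v:W\to[0,1]$, and a constant $C$, all depending only on the hierarchy and the rewards, such that for all $p\in\Delta$ and $w\in W$,*

$$\hat q_v(w)\le q_v+C\sqrt{e(w,p)}\quad\text{for every node }v, \tag{2}$$

$$\hat q_v(w)\ge q_v-C\sqrt{e(w,p)}\quad\text{if $v$ is $\lambda$-optimal for some }\lambda\ge0. \tag{3}$$

*Sketch of Proof.* The complete proof is in Appendix A. On a tree the scores form three groups. The first consists of about $\rho$ quantiles of the label, most of them weighted by reward. They select root-to-leaf paths that contain every node DARTS could predict. The second group measures posteriors just below the points where these paths branch. The key step is that, over all distributions consistent with the first two groups, at most $2\rho-1$ non-root nodes can be optimal. The third group measures these nodes. Although each group depends on the previous ones, all three are obtained from one jointly convex loss. □

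Given a score function $w(\cdot)$, define

$$f_\lambda(x)=\operatorname*{argmax}_v\ (r_v+\lambda)\,\hat q_v(w(x)),$$

with ties broken by a fixed order of the nodes. If $\mathcal E=0$, then by (2) and (3) the maximizers are almost surely exactly the $\lambda$-optimal nodes, for all $\lambda$ at once. Algorithm 1 is the search of [4] on these classifiers, with a slightly longer initial interval and a final mixing step.

> **Algorithm 1** (for $0<\epsilon\le1$)
>
> 1. Learn $w(\cdot)$ with the loss of Theorem 1.
> 2. If $\Phi(f_0)\ge1-\epsilon$, return $f_+=f_{\rm mix}=f_0$.
> 3. Set $\lambda_-=0$, $f_-=f_0$ and $\lambda_+=\bar\lambda=r_{\max}/\epsilon$. Let $f_+$ always predict the root.
> 4. Repeat $T$ times: let $\lambda=(\lambda_-+\lambda_+)/2$. If $\Phi(f_\lambda)\ge1-\epsilon$, set $(\lambda_+,f_+)=(\lambda,f_\lambda)$. Otherwise set $(\lambda_-,f_-)=(\lambda,f_\lambda)$.
> 5. Return $f_+$, and the random mixture $f_{\rm mix}$ of $f_+$ and $f_-$ whose accuracy is $1-\epsilon$.

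Step 1 does not depend on $\epsilon$. As in [4, Theorem 4.1], we assume that $\Phi$ is evaluated exactly.

### 4.2. Optimality of the Search

The deterministic output $f_+$ can fall short only when the accuracy jumps over its target as $\lambda$ increases. Jumps come from ties between nodes of different posterior probability. The following condition excludes exactly these ties:

**(T)** For each $\lambda>0$, almost surely all $\lambda$-optimal nodes for $p(X)$ have the same posterior probability.

**Theorem 2.** *Take any hierarchy, rewards and distribution of $(X,Y)$, and let $0<\epsilon\le1$.*

*(a) The classifier $f_{\rm mix}$ is feasible for OP1, and*

$$R(f_{\rm mix})\ge R^*-r_{\max}\left(2^{-T}+4C\sqrt{\mathcal E}/\epsilon\right).$$

*(b) Suppose $\mathcal E=0$. As $T\to\infty$, $f_+$ converges pointwise to a feasible deterministic classifier $f_\infty$. We have $R(f_\infty)=R^*$ for every $\epsilon\in(0,1]$ if and only if (T) holds.*

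*Proof.* (a) Let $\lambda\le\bar\lambda$. Apply (2) to $f_\lambda(x)$ and (3) to a $\lambda$-optimal node. The value $(r_v+\lambda)q_v$ at $v=f_\lambda(x)$ is then within $2(r_{\max}+\lambda)C\sqrt{e(w(x),p(x))}$ of the maximum. Jensen's inequality gives

$$L(f_\lambda,\lambda)\ge R^*-\zeta,\qquad \zeta=4Cr_{\max}\sqrt{\mathcal E}/\epsilon .$$

This settles the case of step 2. The initial $f_+$ satisfies $L(f_+,\bar\lambda)\ge\bar\lambda\epsilon=r_{\max}\ge R^*$. Hence $L(f_\pm,\lambda_\pm)\ge R^*-\zeta$ throughout the search.

Put $s_\pm=\Phi(f_\pm)-1+\epsilon$, so that $s_-<0\le s_+\le\epsilon$. The weight $\theta$ of $f_+$ in the mixture satisfies $\theta s_++(1-\theta)s_-=0$. Therefore

$$R(f_{\rm mix})=\theta L(f_+,\lambda_+)+(1-\theta)L(f_-,\lambda_-)-\theta s_+(\lambda_+-\lambda_-)\ge R^*-\zeta-\epsilon\bar\lambda2^{-T}.$$

(b) For each $x$, the map $\lambda\mapsto f_\lambda(x)$ is constant on each of finitely many intervals, some possibly single points. Since $\lambda_+$ is non-increasing, $f_+(x)$ is eventually constant. By dominated convergence, the limit is feasible and $R(f_+)\to R(f_\infty)$.

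Assume (T). The case of step 2 is covered by (a). Otherwise let $\lambda^*$ be the common limit of $\lambda_\pm$. Since $R(f_+)\ge R^*-\lambda_+s_+$, we are done if $\lambda^*=0$, so let $\lambda^*>0$.

Comparison with the root shows that a $\lambda$-optimal node has $q_v\ge\lambda/(r_{\max}+\lambda)$. Thus $f_\lambda$ is feasible for $\lambda\ge(1-\epsilon)\bar\lambda$, and the initial $f_+$ is eventually replaced. For each $x$ and all $\lambda$ close enough to $\lambda^*$, every $\lambda$-optimal node is $\lambda^*$-optimal. By (T) and dominated convergence, $\Phi(f_\lambda)$ is continuous at $\lambda^*$. Hence $0\le s_+\le s_+-s_-\to0$, and $R(f_\infty)=R^*$.

Now suppose that (T) fails at $\lambda_0>0$. Always choosing the least probable, or the most probable, $\lambda_0$-optimal node gives accuracies $\Phi_{\rm lo}<\Phi_{\rm hi}$. Choose $1-\epsilon$ strictly between them and different from $\Phi(f_{\lambda_0})$. Mixing these two classifiers shows that $R^*=\max_fL(f,\lambda_0)$.

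Adding the optimality inequalities at $\lambda$ and $\lambda_0$ gives $\Phi(f_\lambda)\le\Phi_{\rm lo}$ for $\lambda<\lambda_0$, and $\Phi(f_\lambda)\ge\Phi_{\rm hi}$ for $\lambda>\lambda_0$. So $s_+$ stays above some $\delta>0$, and $R(f_+)=L(f_+,\lambda_0)-\lambda_0s_+\le R^*-\lambda_0\delta$ for every $T$. □

The hypothesis of [4, Theorem 4.1] implies (T). At a vertex of $\Delta$, every $\lambda$-optimal node has posterior 1 when $\lambda>0$. Elsewhere, a violation requires $(r_u+\lambda)q_u=(r_v+\lambda)q_v$ with $r_u>r_v$. This linear equation fails at a point mass in $u$, so it defines a Lebesgue null subset of $\Delta$. Condition (T) is strictly weaker, because it also allows posteriors confined to a curve.

At $\epsilon=0$ no search is needed. When $\mathcal E=0$, predict the best-rewarded node with $\hat q_v=1$. This is feasible by (2). It is optimal by (3), because the best-rewarded node with $q_v=1$ is $\lambda$-optimal for large $\lambda$.

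### 4.3. Optimality of the Number of Scores

Near a tie, the scores must distinguish all the directions in which the tie can break. This yields the bound of [13], which we state in terms of OP1 and prove in Appendix B.

**Theorem 3.** *Take any hierarchy and rewards, and any convex loss with $d<\rho-1$ scores. There are a distribution on two images, an $\epsilon\in(0,1)$, a constant $c>0$, and score functions $w_n(\cdot)$ with excess risk tending to 0, such that every classifier that sees $x$ only through $w_n(x)$, randomized or not, has reward at most $R^*-c$.*

Call a convex loss *sufficient* if, for every distribution and every $\epsilon\in(0,1]$, any sequence of score functions with vanishing excess risk can be turned into feasible classifiers whose reward tends to $R^*$. Let $d^*$ be the fewest scores of a sufficient loss. Theorems 1–3 show that on every tree

$$\boxed{\ \rho-1\ \le\ d^*\ \le\ 5\rho+6\lceil\sqrt\rho\rceil+1.\ }$$

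Estimating the whole posterior also gives $d^*\le K-1$. The lower bound uses only $\lambda=0$, so the entire trade-off curve costs at most a constant factor more than its unconstrained endpoint.

## 5. Examples

We now evaluate the tie rank for information gain. On a flat hierarchy all leaves tie at the uniform distribution, so $\rho=K$ and no saving is possible. Balanced trees behave very differently.

**Proposition 4.** *With information gain, a tree of height $h$ with $K\ge2$ leaves and at most $b$ children per node has $\rho\le bh^2\log_2K$. The complete $b$-ary tree of height $h$ has*

$$bh(h+1)/16\ \le\ \rho\ \le\ bh(h+1)/2 .$$

*Proof.* The nodes with more than $K/2$ labels form a chain of at most $h$ nodes. Their children off the chain cover $\mathcal Y$, number at most $bh$, and have reward at least 1. Hence $\max_vr_vq_v\ge1/(bh)$, and every $0$-optimal node has $q_v\ge1/(bh\log_2K)$. The root is not $0$-optimal, and the other posteriors sum to at most $h$. This proves the first bound.

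In the complete tree, rescale the rewards so that they equal the depth. Then $\max_vr_vq_v\ge1/b$, so at most $bj$ nodes of depth $j$ are $0$-optimal. Summing over $j$ gives the upper bound.

For the lower bound, let $a=\lceil h/2\rceil$ and choose $i$ with $a/2<2^i\le a$. Below each child of the root, follow two children at each of the next $i$ levels, and then extend each branch by a single path to a leaf. Let $U$ consist of the nodes of depth at least $a$ on these paths. Since $i+1\le a$,

$$|U|=b2^i(h-a+1)\ge bh(h+1)/8.$$

A node of depth $j$ with $1\le j\le i+1$ lies on at most $2^{i+1-j}$ paths, and $2^{i+1-j}/a\le2^{1-j}\le1/j$. A deeper node lies on at most one path. So $U$ is packable in the sense of Appendix A.1, and Lemma A.2 gives $\rho\ge|U|/2$. □

Thus $d^*=\Theta(bh^2)$ on complete trees, which have $K=b^h$ leaves. For the binary tree with $2^{20}$ leaves, $\rho\le420$, and 2,227 scores suffice in place of 1,048,575.

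## 6. Conclusion

On a tree, the number of convexly trained scores needed for optimal accuracy-specificity trade-offs is determined, within a universal constant factor, by the tie rank. For general hierarchies our bounds differ by a factor $O(D)$.

The construction uses compactness, and we do not bound the constant $C$ or the cost of evaluating the loss. Reaching a small excess risk also requires a sufficiently rich class of score functions. Whether the saving in scores can be turned into a saving in data or time remains open.

## Appendix A. Proof of Theorem 1

Let $\bar r_y=\max_{v\ni y}r_v$ and $\mathcal Y_+=\{y:\bar r_y>0\}$. By (1), every non-root node has positive reward and so lies in $\mathcal Y_+$. Until the last step we consider only the set $\Delta_+$ of distributions supported on $\mathcal Y_+$. On this set $m(p)=\max_vr_vq_v$ is positive.

### A.1. Counting the Relevant Nodes

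For $p\in\Delta_+$, let $N(p)$ be the set of non-root nodes $v$ such that

$$r_vq_v\ge(1-q_v)\,m(p)\qquad\text{and}\qquad r_vq_v\ge r_uq_u\ \text{ for all }u\supseteq v. \tag{4}$$

These conditions are closed in $p$, and the first forces $q_v>0$.

Write $\mu(v)=\sum_{y\in v\cap\mathcal Y_+}\mu_y$ and consider the polytope

$$P=\{\mu\in[0,\infty)^{\mathcal Y_+}:\ r_v\,\mu(v)\le1\text{ for all }v\}.$$

A node is *tight* at $\mu\in P$ if $r_v\mu(v)=1$. Tight nodes are $0$-optimal, with positive expected reward, for the distribution proportional to $\mu$.

**Lemma A.1.** *Let $p\in\Delta_+$. Every non-root node that is $\lambda$-optimal for some $\lambda\ge0$ belongs to $N(p)$. Moreover, $\sum_y\bar r_yp_y\le\rho\,m(p)$.*

*Proof.* Let $v$ be $\lambda$-optimal, with value $t=(r_v+\lambda)q_v$. Then $t\ge m(p)$, and $t\ge\lambda$ by comparison with the root. Hence

$$r_vq_v=t-\lambda q_v\ge t(1-q_v)\ge m(p)(1-q_v).$$

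If $u\supseteq v$, then $r_vq_v-r_uq_u\ge\lambda(q_u-q_v)\ge0$. So $v\in N(p)$.

At a vertex $\mu$ of $P$, the indicator vectors of the tight nodes, restricted to the support of $\mu$, have rank equal to the size of that support. The support therefore has at most $\rho$ labels. Since $\bar r_y\mu_y\le1$ for each $y$, we have $\sum_y\bar r_y\mu_y\le\rho$ at every vertex, and hence on all of $P$. Take $\mu=p/m(p)$. □

Call a family $U$ of non-root nodes *packable* if, for every node $u$ with $r_u>0$ and every set $A\subseteq U$ of pairwise disjoint nodes contained in $u$,

$$\sum_{v\in A}\frac1{r_v}\le\frac1{r_u}. \tag{5}$$

**Lemma A.2.** *In a tree, a packable family has at most $2\rho-1$ members.*

*Proof.* Let $U$ be packable and nonempty. Start from $\mu=0$ and process the members of $U$ in order of increasing size. To process $v$, take its labels $y$ one at a time, and raise $\mu_y$ as far as the constraints $r_z\mu(z)\le1$ with $z\subseteq v$ allow. Afterwards every label of $v$ lies in a tight node contained in $v$.

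We claim that $\mu$ stays in $P$. After processing $v$, only nodes $u\supsetneq v$ with $r_u>0$ need checking. No processed node contains such a $u$. So all the mass in $u$ lies in the maximal processed nodes inside $u$. These are disjoint members of $U$, and each satisfies its own constraint. By (5), $\mu(u)\le1/r_u$.

Consequently a tight node stays tight, and none of its labels is raised later. Let $y_1,\dots,y_s$ be the labels with positive final mass, in the order in which they were raised. Let $z_i\ni y_i$ be a node that became tight when $y_i$ was raised. Then $y_j\notin z_i$ for $j>i$. The matrix $([y_j\in z_i])_{i,j}$ is therefore triangular with unit diagonal, so $s\le\rho$.

Every $v\in U$ contains a tight node, and hence some $y_i$. Now let $v'\subsetneq v$ both be in $U$, and suppose that $v\setminus v'$ has no mass. Choose a label in $v\setminus v'$ and a tight node $z\subseteq v$ containing it. Since $z$ has positive mass, it meets $v'$, and so $z\supsetneq v'$. By (1),

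$$\mu(z)=\mu(v')\le1/r_{v'}<1/r_z,$$

which contradicts tightness.

The members of $U$ thus have distinct nonempty intersections with $\{y_1,\dots,y_s\}$. A family of distinct nonempty subsets of an $s$-element set, any two nested or disjoint, has at most $2s-1$ members. □

### A.2. Building Convex Losses in Stages

A *summary* is a compact box $W$ together with a compact set $\Gamma\subseteq\Delta_+\times W$ whose sections $\Gamma(p)=\{w:(p,w)\in\Gamma\}$ are all nonempty. It is *learnable* if, for every $\eta>0$, some convex loss on $W$ satisfies

$$e(w,p)\le1\ \Longrightarrow\ \operatorname{dist}(w,\Gamma(p))\le\eta\qquad\text{for all }p\in\Delta_+,\ w\in W. \tag{6}$$

Two learnable summaries placed side by side form a learnable summary, since their losses can be added.

**Lemma A.3 (locating).** *For each $y\in\mathcal Y_+$, let $\nu_y$ be a nonzero finite measure on $\{1,\dots,J\}$, and put $\nu_p=\sum_yp_y\nu_y$. For every $k\ge1$ there is a learnable summary on $[1,J]^k$ with the following property. If $a\in\Gamma(p)$, then every closed interval carrying at least a $1/k$ fraction of $\nu_p$ contains a coordinate of $a$.*

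*Proof.* Let $F_p$ be the distribution function of the normalized measure $\nu_p$. Put $\alpha_i=i/(k+1)$ and $\gamma=1/(3k(k+1))$. Let $\Gamma(p)$ be the product, over $i=1,\dots,k$, of the nonempty closed intervals

$$I_i(p)=\{t\in[1,J]:\ F_p(t)\ge\alpha_i-\gamma,\ \ F_p(t-)\le\alpha_i+\gamma\}.$$

The set $\Gamma$ is compact, because $F_p(t)$ is upper semicontinuous and $F_p(t-)$ is lower semicontinuous in $(p,t)$.

Suppose $F_p(t_2)-F_p(t_1-)\ge1/k$. The open interval $(F_p(t_1-)+\gamma,\ F_p(t_2)-\gamma)$ lies in $(0,1)$ and is longer than $1/(k+1)$. So it contains some $\alpha_i$, and then $I_i(p)\subseteq[t_1,t_2]$.

For learnability, use the quantile loss

$$\ell(a,y)=\sum_{i=1}^k\int\big((1-\alpha_i)(a_i-t)_++\alpha_i(t-a_i)_+\big)\,d\nu_y(t).$$

At non-integer $a_i$, its expectation has slope $|\nu_p|(F_p(a_i)-\alpha_i)$, where $|\nu_p|$ is the total mass. This slope is below $-\gamma|\nu_p|$ to the left of $I_i(p)$, and above $\gamma|\nu_p|$ to the right. Hence

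$$e(a,p)\ge\gamma\,\min_y|\nu_y|\cdot\operatorname{dist}(a,\Gamma(p)),$$

and a large multiple of $\ell$ satisfies (6). □

**Lemma A.4 (measuring).** *Let $(W,\Gamma)$ be a learnable summary and $s\ge1$. For each non-root node $v$ let $S_v\subseteq W$ be compact, and suppose that no point lies in more than $s$ of these sets. Then there is a compact box $B\subseteq\mathbb R^s$ such that:*

*(i) There is a learnable summary $(W\times B,\Gamma')$ in which $(w,b)\in\Gamma'(p)$ implies that $w\in\Gamma(p)$, and that $(w,b)$ determines $q_v(p)$ for every $v$ with $w\in S_v$.*

*(ii) There are a convex loss on $W\times B$, Borel functions $\hat q_v$ with values in $[0,1]$, and a constant $C$ such that, for all $p\in\Delta_+$ and non-root $v$, inequality (2) holds, and inequality (3) holds whenever $\Gamma(p)\subseteq S_v$.*

*Proof.* Any $s+1$ of the sets $S_v$ have empty intersection. By compactness, there is an $\eta_0>0$ such that no point of $W$ is within $2\eta_0$ of more than $s$ of them. Choose smooth functions $\chi_v$ with values in $[0,1]$, equal to 1 within distance $\eta_0$ of $S_v$ and to 0 beyond distance $2\eta_0$. If $S_v$ is empty, take $\chi_v=0$. At each $w\in W$, at most $s$ of the $\chi_v$ are nonzero.

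Choose vectors $g_v\in\mathbb R^s$ of which any $s$ or fewer are linearly independent, for example Vandermonde vectors. Define

$$G(w,y)=\sum_{v\ni y}\chi_v(w)\,g_v,\qquad G(w,p)=\sum_yp_yG(w,y)=\sum_v\chi_v(w)\,q_v\,g_v,$$

where the sums over $v$ omit the root. Let $B$ be a compact box containing all values of $G$.

The second derivative of $|b-G(w,y)|^2$ in a direction $(\dot w,\dot b)$ is

$$2\,|\dot b-\nabla G\,\dot w|^2-2\,\langle b-G,\ \nabla^2G[\dot w,\dot w]\rangle .$$

On the compact set $W\times B$, this is at least $-2c|\dot w|^2$ for some $c\ge0$ and all $y$. Hence

$$A(w,b,y)=c|w|^2+|b-G(w,y)|^2$$

is jointly convex in $(w,b)$. Choose $M$ with $0\le A\le M-1$. Given $\eta>0$, take a loss $\ell_\eta$ satisfying (6) and set

$$\ell'_\eta((w,b),y)=M\ell_\eta(w,y)+A(w,b,y).$$

Let $e$ and $e'$ be the excesses of $\ell_\eta$ and $\ell'_\eta$ at $p$. The bounds on $A$ give $e'\ge Me-(M-1)$. Also, replacing $b$ by $G(w,p)$ lowers the expected loss by exactly $|b-G(w,p)|^2$. Therefore

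$$|b-G(w,p)|^2\le e',\qquad\text{and}\qquad e'\le1\ \Longrightarrow\ \operatorname{dist}(w,\Gamma(p))\le\eta. \tag{7}$$

(i) Let $\Gamma'(p)=\{(w,G(w,p)):w\in\Gamma(p)\}$. This defines a compact set $\Gamma'$. By linear independence, $(w,G(w,p))$ determines every product $\chi_v(w)q_v$, and $\chi_v=1$ on $S_v$.

Let $\eta\le1$, and suppose that $\eta^{-2}\ell'_\eta$ has excess at most 1. By (7), $(w,b)$ is then within $(2+\Lambda)\eta$ of $\Gamma'(p)$, where $\Lambda$ is a Lipschitz constant of $G$ in $w$. Since $G$ does not depend on $\eta$, the summary is learnable.

(ii) Use the loss $\ell'_{\eta_0}$. Given $(w,b)$, fit $b$ by least squares as $\sum_vu_vg_v$, summing over the nodes with $\chi_v(w)>0$. Put $u_v=0$ for the other nodes. Only finitely many sets of nodes can occur, and each gives independent vectors. So (7) yields a constant $C\ge1$ with

$$|u_v-\chi_v(w)q_v|\le C\sqrt{e'} .$$

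Let $\hat q_v$ be $u_v$ clipped to $[0,1]$. Then (2) holds because $\chi_v\le1$. If $\Gamma(p)\subseteq S_v$ and $e'\le1$, then $\chi_v(w)=1$ by (7), and (3) follows. If $e'>1$, then (3) is trivial. □

### A.3. The Construction for Trees

Number the labels $1,\dots,K$ so that every node is a block of consecutive integers. The *span* of a node is the real interval from its first label to its last. Disjoint nodes have disjoint spans. Put $j=\lceil\sqrt\rho\rceil$.

**Stage 1: select paths.** Apply Lemma A.3 twice: with $\nu_y=\delta_y$ and $k=j+1$, and with $\nu_y=\bar r_y\delta_y$ and $k=\rho+j$. Together these give a learnable summary $\Gamma_1$ with $n=\rho+2j+1$ coordinates. Let $\mathcal T(a)$ be the set of nodes whose span contains a coordinate of $a$. It contains the root, is closed under taking ancestors, and has at most $n$ minimal members.

We claim that

$$N(p)\subseteq\mathcal T(a)\qquad\text{for all }a\in\Gamma_1(p). \tag{8}$$

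Let $v\in N(p)$. If $q_v\ge1/(j+1)$, a coordinate from the first application lies in the span of $v$. Otherwise (4), Lemma A.1 and $j^2\ge\rho$ give

$$\frac{\sum_{y\in v}\bar r_yp_y}{\sum_y\bar r_yp_y}\ \ge\ \frac{r_vq_v}{\rho\,m(p)}\ \ge\ \frac{j}{(j+1)\rho}\ \ge\ \frac1{\rho+j},$$

so a coordinate from the second application does.

**Stage 2: measure the branches.** Call $z$ a *branch* of $a$ if both $z$ and one of its siblings belong to $\mathcal T(a)$. A rooted tree with at most $n$ leaves has at most $2n-2$ nodes with a sibling. So $a$ has at most $2n-2$ branches. For each $z$, the set of $a$ having $z$ as a branch is compact.

Lemma A.4(i) now gives a learnable summary $\Gamma_2$ with $3n-2$ coordinates. If $(a,b)\in\Gamma_2(p)$, then $a\in\Gamma_1(p)$, and $(a,b)$ determines $q_z(p)$ for every branch $z$ of $a$.

**Stage 3: measure the remaining candidates.** Let

$$S_v=\{(a,b):\ (a,b)\in\Gamma_2(p)\text{ and }v\in N(p)\text{ for some }p\in\Delta_+\}.$$

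This set is compact, being the projection of a compact set. Fix $(a,b)$ and let $U=\{v:(a,b)\in S_v\}$. We show that $U$ is packable, even though its members may come from different distributions $p$.

We may assume that $U$ is nonempty. By (8), $U\subseteq\mathcal T(a)$. For a branch $z$ of $a$, write $\beta_z$ for the common value of $q_z(p)$ over all $p$ with $(a,b)\in\Gamma_2(p)$. Let $r_u>0$, and let $A\subseteq U$ consist of disjoint nodes contained in $u$. If $|A|\le1$, then (5) follows from (1).

Suppose $|A|\ge2$. For distinct $v,v'\in A$, consider their lowest common ancestor. Its children containing $v$ and $v'$ are disjoint branches inside $u$. Hence each $v\in A$ lies in a smallest branch $z(v)$, and these branches are pairwise disjoint subsets of $u$. Put $\sigma=\sum_{v\in A}\beta_{z(v)}$.

For each $v\in A$, choose $p$ with $(a,b)\in\Gamma_2(p)$ and $v\in N(p)$. Then $\sigma\ge q_v(p)>0$, and (4) gives

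$$r_v\,\beta_{z(v)}\ \ge\ r_v\,q_v(p)\ \ge\ r_u\,q_u(p)\ \ge\ r_u\,\sigma .$$

The two ends do not depend on $p$. Summing $1/r_v\le\beta_{z(v)}/(r_u\sigma)$ over $v\in A$ proves (5).

By Lemma A.2, no point lies in more than $2\rho-1$ of the sets $S_v$. By definition, $\Gamma_2(p)\subseteq S_v$ whenever $v\in N(p)$. Lemmas A.4(ii) and A.1 therefore give (2) and (3) for non-root nodes and $p\in\Delta_+$. The number of scores is $(3n-2)+(2\rho-1)=5\rho+6j$.

### A.4. The Construction for General Hierarchies

Number the nodes instead of the labels, and apply Lemma A.3 twice:

- with $\nu_y=\sum_{v\ni y}\delta_v$ and $k=2D$, so that $v$ has mass $q_v$ out of a total of at most $D$;
- with $\nu_y=\sum_{v\ni y}r_v\delta_v$ and $k=2D\rho$, so that $v$ has mass $r_vq_v$ out of a total of at most $D\rho\,m(p)$, by Lemma A.1.

By (4), every $v\in N(p)$ has $q_v\ge1/2$ or $r_vq_v\ge m(p)/2$. So its number is one of the $2D(\rho+1)$ coordinates of any $a\in\Gamma(p)$. Apply Lemma A.4(ii), with $S_v$ the set of $a$ having the number of $v$ as a coordinate. This gives (2) and (3) for non-root nodes and $p\in\Delta_+$, with $4D(\rho+1)$ scores.

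### A.5. Labels without Reward

In either case, let $\ell$ and $\hat q$ be the loss and estimates constructed so far. Add one score $t\in[0,1]$ and use the convex loss

$$[y\in\mathcal Y_+]\,\ell(w,y)+(t-[y\in\mathcal Y_+])^2 .$$

Estimate the posterior of the root by 1, and that of any other node by $t\,\hat q_v(w)$.

Let $p\in\Delta$ give mass $\tau$ to $\mathcal Y_+$, and let $e$ be the excess of the new loss. If $\tau=0$, all non-root posteriors vanish and their estimates are at most $t=\sqrt e$, so (2) and (3) hold.

If $\tau>0$, let $p'$ be $p$ conditioned on $\mathcal Y_+$, and let $e'$ be the excess of $\ell$ at $p'$. Then $e=\tau e'+(t-\tau)^2$. Passing from $p$ to $p'$ multiplies the posterior of every non-root node by $1/\tau\ge1$ and leaves that of the root unchanged. So a non-root node that is $\lambda$-optimal for $p$ is also $\lambda$-optimal for $p'$. Multiply (2) and (3) for $p'$ by $\tau$, and use $\tau\sqrt{e'}\le\sqrt e$ and $|t-\tau|\le\sqrt e$. This gives (2) and (3) for $p$, with constant $C+1$. Theorem 1 follows. □

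## Appendix B. Proof of Theorem 3

**Pairs with no common optimal node.** Let $p^\circ$ and $v_1,\dots,v_\rho$ attain the tie rank. By independence, there is a linear map $z\mapsto\xi_z$ from $\mathbb R^{\rho-1}$ to signed measures on the support of $p^\circ$ with $\xi_z(v_i)=z_i$ for $i<\rho$ and $\xi_z(v_\rho)=0$. For a unit vector $z$, let $p_z$ be the normalization of $p^\circ+\kappa\xi_z$. Here $\kappa>0$ is so small that every $p_z$ lies in $\Delta$ and its $0$-optimal nodes are among those of $p^\circ$.

A node that is $0$-optimal for both $p_z$ and $p_{-z}$ would both maximize and minimize $r_v\xi_z(v)$ over the $0$-optimal nodes of $p^\circ$. All these values would then equal $r_{v_\rho}\xi_z(v_\rho)=0$. Since each $r_{v_i}$ is positive, this forces $z=0$. So no such node exists.

**Continuous near-minimizers.** The function $\underline\ell$ is upper semicontinuous on $\Delta$, being an infimum of linear functions. Since $\ell\ge0$,

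$$\ell(w,p')\ge\Big(\min_{y:\,p_y>0}p'_y/p_y\Big)\,\ell(w,p)\qquad\text{for all }p,p'\in\Delta. \tag{9}$$

So $\underline\ell$ is also lower semicontinuous.

For each $n$, the open sets $\{p:e(w,p)<1/n\}$, $w\in W$, cover $\Delta$. Take a finite subcover and average the corresponding points $w$ with a subordinate partition of unity. By convexity, this gives a continuous map $\omega_n:\Delta\to W$ with $e(\omega_n(p),p)<1/n$ for all $p$.

**A collision.** The unit sphere of $\mathbb R^{\rho-1}$ has dimension $\rho-2\ge d$. The Borsuk–Ulam theorem [1, 10] states that a continuous map from a sphere of dimension at least $d$ to $\mathbb R^d$ takes the same value at some antipodal pair. Hence there are unit vectors $z_n$ with

$$\omega_n(p_{z_n})=\omega_n(p_{-z_n})=:w_n .$$

Pass to a subsequence with $z_n\to z$. By (9) and the continuity of $\underline\ell$, both $e(w_n,p_z)$ and $e(w_n,p_{-z})$ tend to 0.

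Let $X$ be uniform on two images with posteriors $p_z$ and $p_{-z}$. The constant score functions $w_n$ have excess risk tending to 0. A classifier that predicts a $0$-optimal node on each image has positive accuracy, so we can choose $\epsilon\in(0,1)$ that makes it feasible. Its reward is then $R^*$.

A classifier that sees only the constant score is a mixture of constant predictions. Each of the finitely many constant predictions has reward below $R^*$, because no node is $0$-optimal for both images. Take $c$ to be the smallest of these gaps. □
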